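\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\poly}{\operatorname{poly}}

\title{Mixed Newton Curves and the Complexity of\\ Least Squares in Complex Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we study the worst-case complexity of the problem for which the Mixed Newton Method was designed: least squares with $m$ holomorphic residuals in $n\le m$ complex variables. We look for a point which becomes exactly critical when the data are changed by a fraction $\eta$ of the residual. We show that a curvilinear version of the method finds such a point, or an approximate zero, or leaves a given ball, after $\eta^{-2}\poly(m,L)$ operations. Here $L$ is only the \emph{logarithm} of the size of the functions, the initial conditioning and the inverse accuracy. The exponent $2$ is optimal, even for randomized algorithms with access to derivatives of all orders. If the answer is required to be real, the same task takes exponentially many evaluations already for constant $\eta$.
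\end{abstract}

\section{Introduction}

This paper is concerned with the global behavior of methods of mixed Newton type. We first recall the mixed Newton method (MNM) and what is known about it.

Let $g$ be a holomorphic map from a domain in $\CC^n$ to $\CC^m$, with Jacobian $J$. The objective and its Wirtinger derivatives are
\[
f(z)=\|g(z)\|^2,\qquad \frac{\partial f}{\partial\bar z}=J^*g,\qquad B:=\frac{\partial^2f}{\partial\bar z\partial z}=J^*J .
\]
The MNM of Bakhurin et al.~\cite{MNM} and its regularized version, due to Yudin et al.~\cite{RMNM}, iterate
\begin{equation}\label{eq:mnm}
z^{k+1}=z^k-\bigl(B(z^k)+P\bigr)^{-1}J(z^k)^*g(z^k)
\end{equation}
with $P=0$ and $P\succ0$, respectively. The local behavior is described by the following result~\cite{MNM,RMNM}.

\begin{theorem}
Let $\hat z$ be a non-degenerate critical point of $f$ with $B(\hat z)+P\succ0$. If $\hat z$ is a local minimum, then it attracts the iteration~\eqref{eq:mnm}. If it is a saddle point, then the iteration has a repelling direction there.
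\end{theorem}

Both papers report good global convergence in experiments, and~\cite{RMNM} recommends complex parameters even for real data. This raises two questions. What can be guaranteed globally, in particular for the overdetermined problems $m>n$ which occur in the applications? And is least squares in complex space really easier than in real space?

We measure accuracy by the \emph{relative mixed Newton decrement}
\begin{equation}\label{eq:lambda}
\lambda(z)=\Bigl(\frac{g^*JB^{-1}J^*g}{f}\Bigr)^{1/2}=\max_{\xi\ne0}\frac{|\langle J\xi,g\rangle|}{\|J\xi\|\,\|g\|},\qquad \langle u,v\rangle=v^*u .
\end{equation}
Its square is the relative decrease of $f$ which the linear model predicts for the MNM step. The inequality $\lambda(z)\le\eta$ holds if and only if $z$ is a critical point of $\|g-y\|^2$ for some constant vector $y$ with $\|y\|\le\eta\|g(z)\|$. Unlike the norm of the gradient, $\lambda$ is invariant under scaling of $g$ and under holomorphic changes of variables. Up to normalization it is the stopping criterion of Bates and Watts~\cite{BW}.

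Let $\BB$ denote the open unit ball. We place the starting point at the origin and consider the following task.

\medskip\noindent
\textbf{Problem $\mathsf P(\eta)$.} \emph{Let $m\ge n$, $L\ge1$ and $\varepsilon,\eta\in[e^{-L},1)$. Let $g:4\BB\to\CC^m$ be holomorphic, with $\|g\|\le e^L$ and $B(0)\succeq e^{-2L}I_n$. Find $z\in4\BB$ with $B(z)\succ0$ and $f(z)\le(1+\eta^2)f(0)$ such that}
\[
\lambda(z)\le\eta,\qquad\text{or}\qquad \|g(z)\|\le\varepsilon,\qquad\text{or}\qquad\|z\|\ge1 .
\]

The last alternative is needed because $f$ may have no critical points. It cannot occur if the sublevel set $\{f\le(1+\eta^2)f(0)\}$ lies in $\BB$. For a polynomial map with Gaussian integer coefficients and $B(0)\succ0$, rescaled from a ball of radius $R$, one can take $L$ polynomial in the input length, the degree and $\log(R/\varepsilon\eta)$. Nothing is assumed about the Jacobian away from the starting point. The landscape may contain singular points and curved valleys of exponentially small width.

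The known global bounds for Gauss--Newton and regularization methods~\cite{Nes,CGT} concern the Euclidean gradient and are polynomial in the Lipschitz constants. For methods of Gauss--Newton type on smooth real problems this dependence is necessary~\cite{YG}. Passing from the gradient to $\lambda$ costs in addition the inverse of the least singular value of $J$. Such bounds are therefore at best exponential in $L$. The standard estimates for continuation methods~\cite{Smale,SS} and for Newton's method on overdetermined analytic systems~\cite{DS} depend polynomially on condition numbers. A logarithmic dependence was obtained in~\cite{KMS} for one polynomial in one variable. We know of no bound polynomial in $m$ and $L$ for overdetermined problems.

In this paper, we answer both questions for $\mathsf P(\eta)$. We show that the problem can be solved deterministically with
\[
\eta^{-2}\poly(m,L)
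\]
evaluations of $g$ and arithmetic operations (Theorem~\ref{thm:upper}). We then prove three lower bounds (Theorem~\ref{thm:lower}). First, the exponent $2$ is optimal, even if derivatives of all orders are available. This differs from the Euclidean theory, where derivatives of order $p$ improve the exponent to $(p+1)/p$~\cite{CDHS}. Second, if $g$ is built from a real function and a real answer is required, then $e^{\Omega(n)}$ evaluations are necessary for $\eta=0.9$. Both bounds are attained on the penalized objective proposed in~\cite{RMNM}. Third, a power of $1/\eta$ is necessary already for $m=n+1$, whereas it is not for $m=n$.

The method replaces the MNM step by a complex curve tangent to it. Since the image of $g$ is curved and may be singular, one such curve need not give any noticeable decrease of $f$. The main point is that whenever the curve bends away from the descent direction, the determinant of the mixed Hessian can be increased, and this can happen only polynomially often.

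Several ingredients have precedents. Curved steps are used against narrow valleys in~\cite{TMS}, and the log-determinant of a Hessian serves as a potential in~\cite{Vai}. Our search along a curve derandomizes the walk on spheres~\cite{Mul}, following its analysis in the plane by Binder and Braverman~\cite{BB}. The lower bounds use a hidden path, as in~\cite{Ald,Vav}. The additional difficulty here is that exact values of an analytic function carry global information.

\section{Search along a complex curve}\label{sec:curve}

In this section, we construct the procedure which will replace the line search.

We count real arithmetic operations, comparisons and evaluations of $g$. A quantity is called \emph{computable} if it can be approximated within $2^{-\ell}$ at a cost polynomial in $\ell$ and in the size parameters (here $k,K$, later $m,L$). By the Cauchy estimates, the first derivatives of a computable holomorphic map bounded by $e^K$ are computable by difference quotients on a smaller ball. The constants in $O(\cdot)$ are absolute.

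Let $\Phi:2\BB\to\CC^k$, $\BB\subset\CC^k$, be a computable holomorphic map with $\Phi(0)=0$. Let $a\in\CC^k$ be a computable unit vector, and put $\mathcal C=\{x\in\BB:\Phi(x)\in\CC a\}$. Assume that for some $K\ge1$
\begin{equation}\label{eq:Phi}
\|\Phi\|\le e^K\ \text{ on }2\BB,\qquad \|\Phi'(x)^{-1}\|\le e^K\ \text{ for }x\in\mathcal C .
\end{equation}
Then $\mathcal C$ is a Riemann surface with local coordinate $t=\langle\Phi,a\rangle$. Let $q:\BB\to\RR$ be computable and $1$-Lipschitz, with $q(0)=0$, and let its restriction to $\mathcal C$ be subharmonic. We want to move far along $\mathcal C$ without losing more than a given $\theta\in(0,1]$ in $q$.

\subsection{The radius of a branch}

For $x\in\mathcal C$ let $\zeta_x(t)$ be the germ defined by $\zeta_x(0)=x$ and $\Phi(\zeta_x(t))=\Phi(x)+ta$. Let $\rho(x)$ be the radius of the largest disc about $0$ to which it extends as a holomorphic map into $\BB$. The Cauchy estimate for $\Phi\circ\zeta_x$ gives $\rho\le e^K$. We have $\|\Phi''\|=O(e^K)$ on $\frac32\BB$. Hence the inverse function theorem provides $r_0=e^{-O(K)}$ such that for all $x\in\mathcal C$
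\begin{equation}\label{eq:ift}
\|x'-x\|\le2e^K\|\Phi(x')-\Phi(x)\|\ \text{ if }\|x'-x\|\le r_0,\qquad
\rho(x)\ge\tfrac12e^{-K}\min\{r_0,1-\|x\|\}.
\end{equation}

We claim that there is a point $t_*$ with $|t_*|=\rho(x)$ such that
\begin{equation}\label{eq:tstar}
\rho(\zeta_x(t))\le|t-t_*|\qquad\text{for all }|t|<\rho(x).
\end{equation}
Indeed, for $|t|<\rho(x)$ let $D_t$ be the open disc with center $t$ and radius $\rho(\zeta_x(t))$. It carries a holomorphic map into $\BB$ which agrees with $\zeta_x$ on $D_t\cap D_0$. If two such discs intersect, then they have a common point on the segment joining their centers. This point lies in $D_0$, so the two maps agree. Thus $\zeta_x$ extends to the union of the discs. By maximality of $\rho(x)$, this open set misses a point $t_*\in\partial D_0$, which gives~\eqref{eq:tstar}.

\subsection{Computing the branch and its radius}

We store a point $x\in\mathcal C$ as the exact value of $\langle\Phi(x),a\rangle$ together with an approximation of $x$ of accuracy $e^{-O(K)}$. Newton's method then recovers $x$ to any accuracy, so errors do not accumulate.

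Let $\|x\|\le5/6$, and write $\zeta=\zeta_x=\sum_jc_jt^j$ and $\rho=\rho(x)$. Then $\|c_j\|\le\rho^{-j}$. On a circle of radius $r_1=e^{-O(K)}\le\rho/2$ the values of $\zeta$ are computable by Newton's method. The trapezoidal rule for the Cauchy integral on this circle, with $Q>j$ nodes, gives $c_j$ with error at most $2^{1-Q}\rho^{-j}$. It amplifies errors in the values by $r_1^{-j}$. So the Taylor polynomial $p$ of $\zeta$ of degree $N$ is computable at a cost polynomial also in $N$. In particular, $\zeta(t)$ is computable for $|t|\le\rho/2$.

To estimate $\rho$, fix $\delta\in(0,1/2)$ and let $N$ be a large multiple of $\delta^{-1}(K+\log\delta^{-1})$. Put $M(R)=\max_{|t|=R}\|p(t)\|$ for $R\le e^K$. If $\xi$ is a holomorphic map from the disc of radius $R$ into $\overline\BB$ with $\xi(0)=x$, then
\begin{equation}\label{eq:harnack}
\|\xi(t)\|\le1-\delta/12\qquad\text{for }|t|\le(1-\delta)R .
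\end{equation}
This is Harnack's inequality for the functions $1-\re\langle\xi,e\rangle$, $\|e\|=1$.

If $R\le(1-\delta)\rho$, then $\|p-\zeta\|\le e^{-\delta N}/\delta$ on $|t|=R$. Together with~\e qref{eq:harnack} for $\zeta$ this gives $M(R)\le1-\delta/24$.

Conversely, let $M(R)\le1$. We show that $\rho\ge(1-\delta)R$. The map $\Phi(p(t))-\Phi(x)-ta$ is bounded by $3e^K$ on $|t|\le R$ and vanishes to order $N+1$ at $0$. By the Schwarz lemma its norm is at most $3e^{K-\delta N}$ on $|t|\le(1-\delta)R$. Suppose that $\rho<(1-\delta)R$. The continuous function $\|p-\zeta\|$ on $|t|<\rho$ vanishes at $0$. By~\eqref{eq:ift}, wherever it is at most $r_0$, it is at most $6e^{2K-\delta N}<\min\{r_0,\delta/24\}$. By connectedness this bound holds on the whole disc. Then~\eqref{eq:harnack} for $p$ gives $\|\zeta\|\le1-\delta/24$. By~\eqref{eq:ift}, $\rho(\zeta(t))$ is bounded away from zero, contrary to~\eqref{eq:tstar}.

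By Bernstein's inequality, $O(N/\delta)$ samples on the circle distinguish $M(R)\le1-\delta/24$ from $M(R)>1$. Apply this test to $R=e^K(1-\delta)^j$ for $j=0,1,\dots$ The first accepted radius lies between $(1-\delta)^2\rho$ and $\rho/(1-\delta)$. Thus $\log\rho$ can be found within $O(\delta)$ at cost $\poly(k,K,1/\delta)$.

\subsection{The walk}

Put $X=K+1-\log\rho$. On $\mathcal C\cap\{\|x\|\le5/6\}$ we have $1\le X\le CK$ with an absolute constant $C$. Define
\[
\Theta=q+\beta X^2,\qquad \beta=\theta/(CK)^2 .
\]
Let $\|x\|\le1/2$, and choose $R\in[\rho(x)/4,\rho(x)/2]$. By Harnack's inequality, $\|\zeta_x(t)\|\le5/6$ on $|t|=R$. By~\eqref{eq:tstar}, on this circle
\[
\Theta(\zeta_x(t))\ge q(\zeta_x(t))+\beta\bigl(X(x)-\log|1-t/t_*|\bigr)^2 ,
\]
since the expression in parentheses is positive. The mean of $q\circ\zeta_x$ over the circle is at least $q(x)$. The function $\log|1-t/t_*|$ has mean $0$ and mean square
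\[
\frac12\sum_{j\ge1}j^{-2}\bigl(R/\rho(x)\bigr)^{2j}\ge\frac1{32}.
\]
So the right-hand side has mean at least $\Theta(x)+\beta/32$. It is also $O(1)$-Lipschitz in the argument of $t$. Hence, among $O(1/\beta)$ equally spaced points of the circle, there is one with $\Theta\ge\Theta(x)+\beta/64$. We evaluate $\Theta$ at these points within $\beta/256$ and move to the best one. This increases $\Theta$ by at least $\beta/128$.

We start at $x=0$ and repeat. The test $\|x\|\le1/2$ is made with a small tolerance, so that we stop only if $\|x\|\ge2/5$. Since $0\le\Theta\le2$ along the walk, it stops after $O(1/\beta)$ moves. At the last point $q\ge\Theta-\theta\ge-\theta$. We have proved the following.

\begin{lemma}\label{lem:exit}
Under assumption~\eqref{eq:Phi}, one can find a point $x\in\mathcal C$ with $2/5\le\|x\|\le5/6$ and $q(x)\ge-\theta$, within accuracy $2^{-\ell}$, at cost $\poly(k,K,1/\theta,\ell)$.
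\end{lemma}

\section{Mixed Newton method with curvilinear search}\label{sec:method}

We now solve $\mathsf P(\eta)$. After dividing $g$ and $\varepsilon$ by $e^L$ and doubling $L$, we may assume that $\|g\|\le1$. Then $\|J\|\le1$ on $3\overline\BB$.

For fixed $z$, the map $z'\mapsto J(z)^*g(z')$ is holomorphic, and the MNM step is the Newton step for this map. Given $r\in\CC^m$, we call
\begin{equation}\label{eq:mncurve}
\bigl\{z':\ J(z)^*\bigl(g(z')-g(z)\bigr)\in\CC\,J(z)^*r\bigr\}
\end{equation}
a \emph{mixed Newton curve}. For $r=g(z)$ its tangent at $z$ is the direction of the MNM step.

The method works in stages. A stage has a base point $b\in\BB$, and the first base point is $0$. If $\|g(b)\|\le\varepsilon$, we output $b$. Otherwise we freeze $r=g(b)$ and move along a sequence of curves~\eqref{eq:mncurve}.

\subsection{The beginning of a stage}

Put $s=1/256$, and define a holomorphic map $w=(w_0,\hat w)$ with values in $\CC\times\CC^m$ by
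\[
w_0(z)=\frac{\langle g(z)-r,r\rangle}{s\eta^2\|r\|^2},\qquad \hat w(z)=\frac{g(z)-r}{s\eta\|r\|}.
\]
The two scalings are chosen so that
\begin{equation}\label{eq:fw}
f=\|r\|^2\bigl(1+2s\eta^2\re w_0+s^2\eta^2\|\hat w\|^2\bigr).
\end{equation}
Let $W$ be the Jacobian of $w$, and let $u=\frac12\log\det W^*W$. Thus $W^*W$ is a rescaled mixed Hessian with a correction of rank one. On $3\overline\BB$ we have $\|W\|\le e^{O(L)}$, $W^*W\succeq B$ and $\ker W=\ker J$.

The mixed Hessian at $b$ may have deteriorated during the previous stage. We repair this by a very small move. Write $b=\|b\|e$ with $\|e\|=1$, and put
\[
\chi(\xi)=\det\bigl(J(0)^*J(b+2\xi e)\bigr).
\]
Then $|\chi|\le1$ on the closed unit disc, and $\chi(\xi_0)\ge e^{-2nL}$ at $\xi_0=-\|b\|/2$. Choose $\iota=e^{-O(L)}\le10^{-2}$ so small that $\|w\|\le1/200$ within distance $2\iota$ of $b$. Interpolate $\chi$ at the roots $\xi_j$ of $\xi^N=\iota^N$. The Lagrange polynomials are $N^{-1}\sum_{l<N}(\xi/\xi_j)^l$, and Hermite's formula bounds the remainder at $\xi_0$ by $2^{3-N}$. Therefore
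\[
e^{-2nL}\le\iota^{-N}\max_j|\chi(\xi_j)|+2^{3-N}.
\]
For $N=\lceil3nL\rceil+4$ we find a node with $|\chi(\xi_j)|\ge e^{-O(nL^2)}$. Let $z^0$ be a sufficiently accurate approximation of $b+2\xi_je$. By the Cauchy--Binet formula and the Cauchy--Schwarz inequality, $|\det J(0)^*J(z)|^2\le\det B(z)$. Hence, with some $\Lambda=O(nL^2)$, $\Lambda\ge1$, which is the same for all stages,
\begin{equation}\label{eq:start}
\|w(z^0)\|\le\tfrac1{100},\qquad u(z^0)\ge-\Lambda,\qquad \max\{1,\|W\|\}^n\le e^\Lambda\ \text{ on }3\overline\BB .
\end{equation}
In particular, $u\le\Lambda$ on $3\overline\BB$.

\subsection{The potential}

Within the stage we increase the function
\[
V(z)=U(w(z))+\phi(u(z))+\frac{\|z\|^2}{100},\qquad U(w)=(1-\re w_0)^2-\frac{\|w\|^2}{50},\qquad \phi(u)=20e^{u/(100\Lambda)} .
\]
At each iterate $z$, beginning with $z^0$, we proceed as follows.
\begin{enumerate}
\item If $\|z\|\ge1$, output $z$.
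\item Compute $\lambda(z)$ within $\eta/8$. If the result is at most $7\eta/8$, output $z$.
\item If $\re w_0(z)\le-1$, end the stage and take $z$ as the next base point.
\item Otherwise make the step described in Section~\ref{sec:step}.
\end{enumerate}
We shall see that the step increases $V$ and changes each of $z$ and $w$ by less than $0.2$. Let us deduce by induction that all iterates satisfy
\begin{equation}\label{eq:inv}
\|z\|\le1.2,\qquad -1.2\le\re w_0\le0.3,\qquad \|w\|\le16,\qquad u\ge-23\Lambda .
\end{equation}
For $z^0$ this is clear. A new iterate has $\|z\|\le1.2$ and $-1.2\le\re w_0\le0.5$, by the induction hypothesis and tests 1 and 3. Moreover, $V(z)\ge V(z^0)\ge0.98+\phi(-\Lambda)$. Since $\phi(\Lambda)-\phi(-\Lambda)<0.41$, we get $U>1/2$. This forces $\re w_0\le0.3$ and $\|w\|^2\le50\cdot2.2^2<256$. Since $U\le4.84$ and $\phi(-\Lambda)>19.8$, we also get $\phi(u)>15.9$, and hence $u\ge-23\Lambda$. This proves~\eqref{eq:inv}.

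By~\eqref{eq:start} and~\eqref{eq:inv}, the least singular values of $W(z)$ and $J(z)$ are at least $e^{-O(\Lambda)}$. Also
\begin{equation}\label{eq:close}
\|g(z)-r\|\le\eta\|r\|/16 .
\end{equation}
So $\lambda(z)$ is computable. By~\eqref{eq:fw},
\begin{equation}\label{eq:decrease}
f(z)\le(1+2s\eta^2)f(b)\ \text{ during the stage},\qquad f(z)\le(1-s\eta^2)f(b)\ \text{ at its end}.
\end{equation}

\subsection{One step}\label{sec:step}

If we reach item 4, then $\lambda(z)\ge3\eta/4$. By~\eqref{eq:close}, the projection of $r$ onto the range of $J(z)$ has norm at least $\eta\|r\|/2$. Hence there is $\xi\ne0$ with $|w_0'(z)\xi|\ge\frac12\|\hat w'(z)\xi\|$.

Let the columns of $E$ be the orthonormal basis of the range of $W(z)$ given by Gram--Schmidt, and let $e_0=(1,0)\in\CC\times\CC^m$. The last inequality gives $\|E^*e_0\|\ge1/\sqrt5$. Put $a=E^*e_0/\|E^*e_0\|$, so that the $0$-th coordinate of $Ea$ is at least $1/\sqrt5$. We shall follow the curve
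\[
E^*\bigl(w(z')-w(z)\bigr)=ta,\qquad t\in\CC .
\]
Since $W(z)^*e_0$ is a multiple of $J(z)^*r$, this is exactly the curve~\eqref{eq:mncurve}.

Put $\Delta(z')=\det E^*W(z')$, so that $|\Delta(z)|=e^{u(z)}$. We monitor the holomorphic functions
\[
\omega=w(z')-w(z),\qquad d=\frac{\Delta(z')}{\Delta(z)}-1,\qquad
\tilde\nu=\frac{W(z')\operatorname{adj}(E^*W(z'))\,a-\Delta(z')Ea}{\Delta(z)} .
\]
All three vanish at $z'=z$ and are bounded by $e^{O(\Lambda)}$ on $3\BB$. Denote $\psi=(\omega,d,\tilde\nu)$. For $x=(x_1,x_2)\in2\BB\subset\CC^{n+2m+3}$ define
\[
\Phi(x)=\bigl(E^*\omega(z'),\ x_2-10\psi(z')\bigr),\qquad z'=z+x_1/10 .
\]
Let $\mathcal C$ be the curve of Section~\ref{sec:curve} for this map and the unit vector $(a,0)$. Its points have the form
\[
x=10\,(z'-z,\ \omega,\ d,\ \tilde\nu),\qquad\|x\|<1 .
\]
In particular $|d|<1/10$ on $\mathcal C$, so that $\|(E^*W(z'))^{-1}\|\le e^{O(\Lambda)}$ there. The Jacobian of $\Phi$ is block triangular with diagonal blocks $E^*W(z')/10$ and the identity. Hence~\eqref{eq:Phi} holds with $K=O(\Lambda)$.

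On $\mathcal C$ put $Y=W(z')(E^*W(z'))^{-1}-E$ and $\nu=Ya=\tilde\nu/(1+d)$. Then $E^*Y=0$, $\|\nu\|\le1/9$, and
\[
\frac{d\omega}{dt}=Ea+\nu .
\]
Thus $\nu$ measures how far the curve has bent. It follows that $|d\omega_0/dt|\ge1/\sqrt5-1/9>1/3$ and $\|d\omega/dt\|^2\le82/81$. Consequently
\begin{equation}\label{eq:subh}
\frac{\partial^2}{\partial t\,\partial\bar t}\Bigl((\re\omega_0)^2-\frac{\|\omega\|^2}{25}\Bigr)=\frac12\Bigl|\frac{d\omega_0}{dt}\Bigr|^2-\frac1{25}\Bigl\|\frac{d\omega}{dt}\Bigr\|^2>0 .
\end{equation}

Next we show that bending increases the determinant. From $W(z')=(E+Y)E^*W(z')$ we get
\[
\det W(z')^*W(z')=|\Delta(z')|^2\det(I_n+Y^*Y)\ge|\Delta(z')|^2(1+\|\nu\|^2).
\]
With the principal branch $h=\log(1+d)$ this yields
\[
u(z')\ge u(z)+\re h+\tfrac14\|\nu\|^2 .
\]
On $[-24\Lambda,\infty)$ we have $\phi'\ge0.15/\Lambda$ and $\phi''\ge0.0015/\Lambda^2$. Put $\kappa=10^{-4}\Lambda^{-2}$. Using $2(\re h)^2=\re(h^2)+|h|^2$, we obtain
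\[
\phi(u(z'))\ge\phi(u(z))+\phi'(u(z))\re h+\kappa\bigl(\re(h^2)+|h|^2+\|\nu\|^2\bigr).
\]

The other two terms of $V$ are quadratic, and we expand them exactly. Let $U'$ be the real differential of $U$ at $w(z)$, and define
\[
q(x)=U'(\omega)+(\re\omega_0)^2-\frac{\|\omega\|^2}{25}+\phi'(u(z))\re h+\kappa\re(h^2)+\frac{\re\langle z'-z,z\rangle}{50}.
\]
Regarded as a function of the coordinates of $x\in\BB$, it is computable, $O(1)$-Lipschitz and zero at the origin. By~\eqref{eq:subh} it is subharmonic on $\mathcal C$, because the remaining terms are harmonic. Since $|h|\ge|d|/2$ and $\|\nu\|\ge\|\tilde\nu\|/2$, we have on $\mathcal C$
\[
V(z')-V(z)\ge q(x)+\frac{\|\omega\|^2}{50}+\kappa|h|^2+\kappa\|\nu\|^2+\frac{\|z'-z\|^2}{100}\ge q(x)+\frac{\kappa}{400}\|x\|^2 .
\]

We apply Lemma~\ref{lem:exit} to a constant multiple of $q$. At cost $\poly(m,L)$ it gives a point with $\|x\|\ge2/5$ and $q(x)\ge-\kappa/5000$. At this point $V(z')-V(z)\ge\kappa/5000$. The function $V$ is $e^{O(\Lambda)}$-Lipschitz in an $e^{-O(\Lambda)}$-neighborhood of $z'$. We may therefore take an approximation of $z'$ as the next iterate and still gain $10^{-4}\kappa$. The changes in $z$ and $w$ are less than $0.2$, as promised.

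By~\eqref{eq:inv}, $V$ is bounded by an absolute constant. Hence a stage consists of $O(\Lambda^2)$ steps. By~\eqref{eq:decrease} there are $O(\eta^{-2}L)$ stages, and all iterates satisfy $f\le(1+\eta^2)f(0)$. Together these estimates give our main result.

\begin{theorem}\label{thm:upper}
The method above is deterministic and solves $\mathsf P(\eta)$ in $O(\eta^{-2}L)$ stages. Each stage takes $\poly(m,L)$ evaluations of $g$ and arithmetic operations.
\end{theorem}

\begin{remark}[Global optimality]\label{rem:global}
Suppose that the image of $g$ lies in a closed $n$-dimensional complex submanifold of reach $\tau\ge3\|g(0)\|$. Let $z$ be an output with $\lambda(z)\le\eta$, so that $\|g(z)\|\le\tau/2$. For any $z'$, the vector $v=g(z')-g(z)$ is within $\|v\|^2/(2\tau)$ of the range of $J(z)$~\cite[Theorem 4.18]{Fed}. Hence
\[
f(z')\ge f(z)-2\eta\|g(z)\|\|v\|+\tfrac12\|v\|^2\ge(1-2\eta^2)f(z).
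\]
So $z$ is globally optimal up to the factor $1-2\eta^2$, however badly $g$ parametrizes the manifold.
\end{remark}

\begin{remark}[Degenerate mixed Hessians]
In models with symmetries, $J$ has maximal rank $n'<n$. If $J(0)$ has this rank, we restrict $g$ to an $n'$-dimensional subspace on which $J(0)$ is injective. At the output the restricted Jacobian has the same range as $J$, so $\lambda$, understood as the maximum in~\eqref{eq:lambda} over $J\xi\neq0$, is unchanged. Alternatively, one can append $\mu z$ to $g$. This replaces $B$ by $B+\mu^2I_n$ and adds only $O(\log(1/\mu))$ to $L$.
\end{remark}

\begin{remark}[Square systems]\label{rem:square}
If $m=n$, then $\lambda=1$ at all iterates. We may then run stage $j$ with the tolerance $\eta_j^2=\min\{1/4,(3/2)^j\eta^2\}$. Since $\eta_j^2\le\eta_0^2+\frac12\sum_{i<j}\eta_i^2$, the bounds~\eqref{eq:decrease} still give $f\le(1+\eta^2)f(0)$. Only $O(L)$ stages are needed, and the total cost is $\poly(n,L)$.
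\end{remark}

\section{Lower bounds and real analytic functions}\label{sec:lower}

In this section, we show that the main features of Theorem~\ref{thm:upper} cannot be improved. We allow randomized adaptive algorithms with unlimited computing power and count only \emph{measurements}. A measurement returns the exact value on $g$ of a real-linear functional which is continuous for locally uniform convergence in $4\BB$. Examples are the real and imaginary parts of a partial derivative of any order at any point.

All our instances are affine in one unknown function $F$. It is provided by the following lemma, which we prove in the Appendix.

\begin{lemma}\label{lem:hard}
There are constants $c\in(0,1/4)$ and $C\ge1$ with the following property. For all large $n$ and all integers $10\le T\le e^{cn}$ there is a random entire function $F$ on $\CC^n$, real on $\RR^n$, such that for every algorithm making at most $T/6$ measurements of $F$, all of the following hold with probability at least $0.9$.
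\begin{enumerate}
\item[(i)] $|F|\le e^{Cn}$ on $4\BB$, and $|F(0)-1/2|\le0.02$.
\item[(ii)] On the strip $\mathcal S=\{z\in4\BB:\|\im z\|\le c/n\}$, the values of $F$ are within $0.01$ of the interval $[1/4,1]$. If $z\in\mathcal S$ and $\re F(z)\le3/4$, then $\|z\|<1$.
\item[(iii)] If the output $z$ lies in $\mathcal S$ and $\re F(z)\le3/4$, then there are $v\in\RR^n$ with $\|v\|\le2$ and a number $I\ge c/T$ such that
\[
|\partial_vF(z)+I|\le I/100,\qquad \|F'(z)\|\le3I .
\]
\end{enumerate}
\end{lemma}

Below we take $\varepsilon=1/10$ and assume that (i)--(iii) hold. We show in each case that the output $z=x+iy$ does not solve $\mathsf P(\eta)$.

\subsection{The penalized objective}

Let $N=n^3$ and $e^{-n}\le\gamma\le1/n$, and put
\begin{equation}\label{eq:hard}
g=\bigl(F,\ \gamma e^{iNz_1},\dots,\gamma e^{iNz_n},\ \gamma e^{-iNz_1},\dots,\gamma e^{-iNz_n}\bigr).
\end{equation}
Then $f=|F|^2+2\gamma^2\sum_l\cosh(2Ny_l)$. Up to a scaling of the variables, this is the objective proposed in~\cite{RMNM} for minimizing a real function $F$. It is an instance with $m=2n+1$ and $L=O(n^3)$.

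Suppose that $f(z)\le2f(0)$. By (i), $f(z)\le0.55$ for large $n$. Hence $|F(z)|\le3/4$ and $H:=\gamma e^{N\|y\|_\infty}\le1$. The second inequality gives $\|y\|\le n^{-3/2}$, so $z\in\mathcal S$. By (ii), $\|z\|<1$ and $\|g(z)\|>\varepsilon$. It remains to exclude $\lambda(z)\le\eta$. For real $\xi$ we have
\begin{equation}\label{eq:dir}
\langle J\xi,g\rangle=\bar F\,\partial_\xi F-2iN\gamma^2\sum_l\xi_l\sinh(2Ny_l),\qquad
\|J\xi\|\le|\partial_\xi F|+\sqrt2\,NH\|\xi\| .
\end{equation}

\emph{Complex outputs.} Let $\eta$ be small, and choose
\[
n=\lceil2c^{-1}\log(1/\eta)\rceil,\qquad \gamma=\eta,\qquad T=\lfloor c/(1300N\eta^2)\rfloor .
\]
Assume that $\lambda(z)\le\eta$. Take $\xi=v$ in~\eqref{eq:dir}. The penalty does not contribute to the real part, and $|\re(\bar F\partial_vF)|\ge I/5$ by (ii) and (iii). Since $\|g\|\le1$, we get $I/5\le\eta(1.01I+3NH)$, and hence
\[
I\le20\eta NH .
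\]
Now take for $\xi$ a basis vector $e_l$ with $|y_l|=\|y\|_\infty$. This gives
\[
N(H^2-\gamma^2)\le(|F|+\eta)\|F'\|+2\eta NH\le3I+2\eta NH\le62\eta NH .
\]
Since $\gamma=\eta\le H$, it follows that $H\le63\eta$. Thus $c/T\le I\le1260N\eta^2$, which contradicts the choice of $T$.

\emph{Real outputs.} Now let $T=\lfloor e^{cn}\rfloor$ and $\gamma=e^{-n}$, and suppose that $y=0$. Then $H=\gamma$ and $NH=o(I)$. Formula~\eqref{eq:dir} with $\xi=v$ gives
\[
\lambda(z)\ge\frac{F\,|\partial_vF|}{(|\partial_vF|+3N\gamma)\sqrt{F^2+2n\gamma^2}}=1-o(1).
\]

\subsection{One extra equation}

Let $T=\lfloor e^{cn}\rfloor$, $\alpha=e^{-(C+1)n}$ and $\eta=\alpha^3$. Put
\[
g=(1+\alpha^2h,\ \alpha z),\qquad h=\alpha F-\tfrac12\textstyle\sum_lz_l^2 .
\]
This is an instance with $m=n+1$ and $L=O(n)$. We have $|h|\le9$ and $\|g\|>\varepsilon$ on $4\BB$, and
\[
f=1+2\alpha^2\bigl(\alpha\re F+\|y\|^2\bigr)+\alpha^4|h|^2 .
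\]
The inequality $f(z)\le(1+\eta^2)f(0)$ implies $\alpha\re F(z)+\|y\|^2\le\alpha F(0)+O(\alpha^2)$. Since $\alpha|F|\le e^{-n}$, we get $z\in\mathcal S$ and $\re F(z)\le3/4$. So $\|z\|<1$, and (iii) applies. The derivative of $f$ in the real direction $v$ satisfies
\[
2|\re\langle Jv,g\rangle|\ge1.98\,\alpha^3I-O(\alpha^4)\ge c\alpha^3/T .
\]
Since $\|Jv\|\,\|g\|=O(\alpha)$, we obtain $\lambda(z)=\Omega(\alpha^2/T)$, which exceeds $\eta$ for large $n$.

\medskip
In each of the three cases, with probability at least $0.9$ the instance is admissible and the algorithm fails on it. We arrive at the following conclusion.

\begin{theorem}\label{thm:lower}
Consider randomized algorithms which solve $\mathsf P(\eta)$ with probability at least $1/2$ on every instance with the given parameters.
\begin{enumerate}
\item[(a)] For every small $\eta$ there are parameters $n=O(\log(1/\eta))$, $m=2n+1$, $L=O(n^3)$ for which $\Omega\bigl(\eta^{-2}/\log^3(1/\eta)\bigr)$ measurements are necessary.
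\item[(b)] If the output is required to be real, then $e^{\Omega(n)}$ measurements are necessary for $\eta=0.9$ on instances of the form~\eqref{eq:hard}, with $F$ real on $\RR^n$ and $L=O(n^3)$.
\item[(c)] For $m=n+1$, $L=O(n)$ and some $\eta=e^{-\Theta(n)}$, the number of measurements must be at least $\eta^{-\Omega(1)}$.
\end{enumerate}
\end{theorem}

\begin{remark}
With a scalar regularizer and a real starting point, the iteration~\eqref{eq:mnm} for~\eqref{eq:hard} stays real. It is therefore subject to (b). More generally, Lemma~\ref{lem:hard} shows that no algorithm, whether or not it leaves the real space, finds a real point with $F\le F(0)$ and $\|F'\|<c/(3T)$ using at most $T/6$ measurements. So the preference for the global minimum observed in~\cite{RMNM} in two variables cannot be turned into an efficient method for general real analytic functions.
\end{remark}

\section{Conclusions}

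We have determined, up to factors polynomial in $m$ and $L$, the worst-case cost of reducing the relative mixed Newton decrement to $\eta$. It is $\eta^{-2}$, and it is attained by searching along mixed Newton curves with a potential that contains the determinant of the mixed Hessian. The polynomial dependence on $1/\eta$ appears as soon as there is one more equation than unknowns.

In real space the same task is exponentially hard. Complex parameters thus give a provable advantage: narrow valleys and singular Jacobians cost only a polynomial in the logarithm of their conditioning. The advantage concerns the complex problem itself, and does not pass to a real problem embedded in it.

Two limitations remain. The output satisfies a first-order condition, and we certify its near-optimality only in situations such as Remark~\ref{rem:global}. We do not know whether a local minimum for data perturbed by $\eta\|g(z)\|$ can always be found at a similar cost. Moreover, the polynomial in Theorem~\ref{thm:upper} has high degree and the search uses high precision, so the result is a complexity bound and not yet a practical method.

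\appendix
\section{Appendix}

Here we prove Lemma~\ref{lem:hard}. The function is a smoothed valley along a random curve, with a small random analytic function added to mask its remote parts. The notation is local to the Appendix. We use the constants $c_0$, $R$ and $c$, each sufficiently small in terms of the previous ones, and put $r=c_0R$. In Section~\ref{sec:valley} the implied constants do not depend on them.

\subsection{The valley}\label{sec:valley}

Let $a_{-1},\dots,a_{T+1}\in\RR^n$ be independent centered Gaussian vectors with covariance $I_n/(25n)$. Let $\mathcal E$ be the event that $|25\langle a_i,a_j\rangle-\delta_{ij}|\le1/100$ for all $i,j$. Its probability is $1-O(T^2)e^{-\Omega(n)}=1-o(1)$.

Let $b$ be the cubic B-spline. It is nonnegative, of class $C^2$, vanishes outside $(-2,2)$, and satisfies $\sum_jb(s-j)=1$ and $\sum_jj\,b(s-j)=s$. Put
\[
\Gamma(s)=\sum_jb(s-j)a_j,\quad 0\le s\le T,\qquad x^0=\Gamma(1).
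\]
On $\mathcal E$, a combination of at most eight of the $a_j$ has norm comparable to the norm of its coefficient vector. The two identities for $b$ then give
\[
\|\Gamma\|\le1/4,\qquad \|\Gamma'\|=\Theta(1),\qquad\|\Gamma''\|=O(1),\qquad \|\Gamma(s)-\Gamma(s')\|=\Omega(\min\{1,|s-s'|\}).
\]

Let $d(x)$ be the distance from $x\in\RR^n$ to the curve, and let $s(x)$ be the least parameter of a nearest point. Let $\omega$ be piecewise linear with $\omega(0)=0$, $\omega(1)=1/2$, $\omega(T)=3/4$, and let $\beta(d)=\min\{1,\max\{0,2-d/R\}\}$. Define
\[
G(x)=1-\omega(s(x))\,\beta(d(x))\in[1/4,1].
\]

Assume $\mathcal E$, and let $d(x)\le4R$. The parameters $s$ with $\|x-\Gamma(s)\|\le5R$ lie in an interval of length $O(R)$, on which $\|x-\Gamma(s)\|^2$ is uniformly convex. So the nearest point is unique, and $s(x)$ is locally $O(1)$-Lipschitz. Where $0<s(x)<T$ and $d(x)>0$,
\[
\nabla s=\frac{\Gamma'}{\|\Gamma'\|^2-\langle x-\Gamma,\Gamma''\rangle},\qquad \nabla d=\frac{x-\Gamma}{d},
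\]
with $\Gamma$ and its derivatives taken at $s(x)$. These two vectors are orthogonal, and $\|\nabla s\|=\Theta(1)$. In particular, $G$ is $O(1/R)$-Lipschitz.

Now let $d(x)\le3R$ and $0.4\le s(x)\le T-1$. Let $v$ be the unit tangent vector at $s(x)$ if $d(x)\le R/2$, and this vector minus $\nabla d(x)$ otherwise. In the ball of radius $r$ about $x$, the direction of $\nabla s$ varies by $O(r)$. In the first case $\beta'(d)=0$ in this ball. In the second case $\nabla d$ varies by $O(c_0)$. Hence $\partial_vs\ge\frac12\|\nabla s\|$ in the ball, and $\partial_vd\le-\frac12$ wherever $\beta'(d)\ne0$. We have $\nabla G=-\omega'\beta\nabla s+\omega|\beta'|\nabla d$, with $\omega'\ge1/(4T)$ and $\beta\ge1-G$. Therefore, almost everywhere in this ball,
\begin{equation}\label{eq:cone}
-\partial_vG\ge\tfrac12\|\nabla G\|,\qquad -\partial_vG=\Omega\bigl((1-G)/T\bigr).
\end{equation}

We also need to know that the curve is unlikely to pass near a given point. The vector $\Gamma(s)$ is Gaussian with variance at least $1/(100n)$ in each coordinate. The real unit ball $\mathcal K$ has volume at most $(2\pi e/n)^{n/2}$. Hence $\Pr(\|\Gamma(s)-x\|\le4R)\le(66R)^n$ for every $x$. Let $\mathcal T_k$ be the union of the balls of radius $4R$ about the points $\Gamma(s)$, where $s$ runs over a fixed sufficiently fine grid of $O(T/R)$ points in $[k,T]$. On $\mathcal E$ this set contains the $3R$-neighborhood of $\Gamma([k,T])$. It depends only on the $a_j$ with $j\ge k-1$, and
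\begin{equation}\label{eq:small}
\Pr(x\in\mathcal T_k)\le p_*:=O(T/R)(66R)^n\qquad\text{for all }x .
\end{equation}

\subsection{Smoothing}

Let $\kappa(z)=(2n/\pi r^2)^{n/2}\exp(-2n\sum_lz_l^2/r^2)$. On $\RR^n$ this is a probability density with mass at most $e^{-n/2}$ outside the ball of radius $r$. For real $x,y$,
\begin{equation}\label{eq:kernel}
\kappa(x+iy)=\kappa(x)\exp\bigl(2n\|y\|^2/r^2-4in\langle x,y\rangle/r^2\bigr).
\end{equation}
Put $y_0=10^{-4}r/n$. For $\|y\|\le y_0$ the last factor has modulus at most $1.001$, and it is within $10^{-3}$ of $1$ if $\|x\|\le r$.

Let $\mathcal W$ be real white noise on $\mathcal K$, independent of the $a_j$. Put $\theta=e^{-n}/\|\kappa\|_{L^2(\RR^n)}$, and define the entire functions
\[
F_0(z)=1+\int_{\mathcal K}\kappa(z-x')(G(x')-1)\,dx',\qquad Z(z)=\theta\int_{\mathcal K}\kappa(z-x')\,d\mathcal W(x').
\]
The function of the lemma is $F(z)=(F_0+Z)(x^0+z)$. From now on we work in the coordinates before this translation. On $\mathcal E$ we have $F_0=G*\kappa$.

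By~\eqref{eq:kernel}, $Z(x+iy)$ is Gaussian with second moment at most $e^{-2n+4n\|y\|^2/r^2}$. Apply the sub-mean value inequality to $|Z|^{2n}$ on balls of radius $y_0$ in $\CC^n$, and take expectations. The ratio of volumes is at most $(O(1)/y_0)^{2n}$. By Markov's inequality, with probability $1-o(1)$ we have
\[
|Z|\le\poly(n)e^{-n}\ \text{ on }\{\|z\|\le6,\ \|y\|\le2y_0\},\qquad |Z|\le e^{O(n)}\ \text{ on }5\BB .
\]
By the Cauchy estimates, $|Z|$ and $\|Z'\|$ are then at most $e^{-n/2}$ on $\{\|z\|\le5,\ \|y\|\le y_0\}$. Assume these bounds and $\mathcal E$.

Formula~\eqref{eq:kernel} gives $|F_0|\le e^{O(n)}$ on $5\BB$. Within distance $r$ of $x^0$ we have $G=1/2+O(r)$. This proves (i).

For $z=x+iy\in5\BB$ with $\|y\|\le y_0$ we have $|(F_0+Z)(z)-F_0(x)|\le0.003$ and $F_0(x)\in[1/4,1]$. If $\re(F_0+Z)(z)\le3/4$, then $F_0(x)\le0.76$. So $G(x')\le0.77$ for some $x'$ within distance $r$ of $x$. At this point $d(x')\le2R$ and $s(x')\ge0.46$. Hence $d(x)\le3R$ and $s(x)\ge0.4$. In particular $\|z-x^0\|<1$, which proves (ii).

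Suppose in addition that $s(x)\le T-1$. With $v$ from~\eqref{eq:cone}, put
\[
I=-\int_{\|x'-x\|\le r}\kappa(x-x')\,\partial_vG(x')\,dx' .
\]
The integral of $\kappa(x-x')(1-G(x'))$ over the same ball is at least $1/5$. So $I\ge c/T$ by~\eqref{eq:cone}. From $F_0'=\nabla G*\kappa$, \eqref{eq:cone} and~\eqref{eq:kernel} we get
\[
|\partial_v(F_0+Z)(z)+I|\le10^{-3}I+O(e^{-n/2}),\qquad \|(F_0+Z)'(z)\|\le2.01\,I+O(e^{-n/2}).
\]
Since $T\le e^{n/4}$, the error terms are $o(I)$. Thus (iii) can fail only if the real part of the output lies in $\mathcal T_{T-1}$. It remains to show that this has probability $o(1)$.

\subsection{The end of the valley cannot be found}

We may reveal $x^0$ to the algorithm. A measurement of $F$ then equals a known constant plus $\langle\varphi,G-1\rangle+\theta\mathcal W(\varphi)$, where $\varphi\in L^2(\mathcal K)$ is real and known. By Gram--Schmidt we may assume that the algorithm adaptively chooses orthonormal functions $\varphi_1,\dots,\varphi_Q$, with $Q\le T/6$. The answers are
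\[
\langle\varphi_l,G-1\rangle+\theta\xi_l ,
\]
where the $\xi_l$ are independent standard normal variables, independent of the curve.

Let $G_k$ be defined like $G$, with the same $\omega$, but from the arc $\Gamma|_{[0,k]}$. It depends only on the $a_j$ with $j\le k+1$. On $\mathcal E$ it equals $G$ outside $\mathcal T_k$. Consider the \emph{truncated run}, in which the $l$-th answer is formed with $G_{3l+1}$ in place of $G$.

In this run $\varphi_l$ is determined by the noise, the coins of the algorithm and the $a_j$ with $j\le3l-1$. It is therefore independent of $\mathcal T_{3l+1}$. By~\eqref{eq:small},
\[
\mathbb E\bigl[\mathbf 1_{\mathcal E}\,|\langle\varphi_l,G-G_{3l+1}\rangle|\bigr]\le p_*\,\mathbb E\|\varphi_l\|_{L^1(\mathcal K)}\le p_*\operatorname{vol}(\mathcal K)^{1/2}.
\]
Two normal laws with variance $\theta^2$ and means $\mu,\mu'$ have total variation distance at most $|\mu-\mu'|/\theta$. Conditionally on the curve, we couple the true and the truncated run answer by answer. Since $\|\kappa\|_{L^2}^2=(n/\pi r^2)^{n/2}$, the probability that $\mathcal E$ holds and the runs differ is at most
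\[
Q\,p_*\operatorname{vol}(\mathcal K)^{1/2}/\theta\le O(T^2/R)\,e^n(66R)^n\bigl(3/(c_0R)\bigr)^{n/2}.
\]
We choose $R$ so small that the right-hand side is $O(T^2e^{-n}/R)=o(1)$.

Finally, the output of the truncated run depends on the curve only through the $a_j$ with $j\le3Q+2\le T-3$. So it is independent of $\mathcal T_{T-1}$, and its real part lies in this set with probability at most $p_*=o(1)$. The same then holds, up to $o(1)$, for the true run. This completes the proof of Lemma~\ref{lem:hard}. \qed

\end{document}
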